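# Timing Without Incentives in Algorithmic Markets: Creating and Removing Collusion among Memory-One Q-Learners

Claude

*Autonomous unpublished manuscript*

Platform remedies for algorithmic collusion usually work by making low prices more profitable. We study an intervention that changes no incentive: lump-sum fees and subsidies that are fixed in advance, do not depend on prices, and sum to zero for each seller. Two or more sellers, each with finitely many prices, use Q-learning with one period of memory, a positive discount factor, and a continuous ε-greedy rule with a small exploration probability. For generic payoffs, we prove that a finite schedule moves the fluid learning dynamics from any bounded set of initial Q-tables to any strict Markov equilibrium whose incentive margin is large enough to saturate the choice rule. The market stays there after the transfers stop. The same instrument can therefore remove a reward–punishment scheme or install one. The platform must know the payoffs and learning parameters, but it observes neither prices nor Q-tables. The transfers may be very large. Sufficiently gradual transfers never dislodge such an equilibrium, and without memory or patience no schedule can lift a dominated action above the action that dominates it.

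## 1. Introduction

Sellers on online platforms increasingly leave pricing to software that learns from realized profit. In simulations, Q-learning algorithms that remember last period's prices learn to charge high prices and to punish undercutting (Calvano et al. 2020). Because a platform influences the feedback these algorithms receive, it is natural to ask how much control it has over what they learn.

Xie, Caldentey, and Haugh (2026) observe that this control has two dimensions, the level of an intervention and its speed. In their model of two memoryless learners, abrupt and gradual rollouts of the same demand-steering policy can lead to different long-run behavior. This raises a broader question. Which market outcomes can a platform produce through the time path of its intervention alone?

To isolate timing, we remove incentives altogether. The platform may only pay or charge each seller a lump sum that depends on the date. Such transfers leave every equilibrium of the repeated game unchanged, and a rational seller would ignore them.

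Our main result is that, for Q-learners with one period of memory, these transfers decide which equilibrium is played. Suppose payoffs are generic, the algorithms are forward-looking, and their choice rules are continuous with little exploration. Then, in the fluid limit, one schedule takes every initial state in a given bounded set to a prescribed strict Markov equilibrium. The only condition on that equilibrium is that its incentive margin saturate the choice rule. The game need not have a potential or dominant strategies, and the target may be competitive or collusive.

The mechanism has two parts. First, an algorithm credits a transfer to the state and action in use when the transfer arrives. A subsidy and a later fee are credited to different entries, so they do not cancel. We show that cycles of subsidies and fees can give the algorithms arbitrary beliefs about the relative values of market states. Second, a forward-looking algorithm treats these beliefs as rewards for the prices that lead to those states. The platform thereby obtains the effect of price-contingent payments without making any.

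This is a controllability theorem. We give no useful bound on the size or duration of the transfers, and we assume that the algorithms count transfers as profit. The regulatory implication is that verifying that a fee schedule is independent of prices does not establish that it is neutral for competition.

Section 2 reviews earlier work, Section 3 presents the model, and Section 4 states the main result. Sections 5–7 develop the construction. Section 8 examines the roles of speed, memory, and patience, and Section 9 concludes. Proofs are in Appendix A.

## 2. Related Literature

Our learning environment is that of Calvano et al. (2020), with constant exploration and a continuous choice rule. Banchio and Mantegazza (2022) trace collusion among memoryless algorithms to unequal updating rates across actions. We exploit the same asymmetry, across both actions and states. Meylahn and Schäfer (2026) relate cooperation among memory-one Q-learners to the stability of equilibria. The closest paper is Xie et al. (2026), from which we take the form of the choice rule, the fluid approach, and the view of speed as an instrument. Their analysis of speed is local to one fixed point of a two-action model without memory.

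Existing remedies depend on conduct. Johnson et al. (2023) direct demand toward low-priced sellers. Sivachandran and Paleja (2026) penalize retaliatory policies and rule out fixed points that implement nontrivial penal codes, but their theorem does not give convergence to competitive prices. Nisan and Zerah (2026) exclude collusion for learners that avoid dominated actions. They note that forward-looking Q-learners fall outside this class and leave the control of such learners open. Work on steering by payments (Monderer and Tennenholtz 2004, Zhang et al. 2024) and on reward poisoning (Zhang et al. 2020) uses transfers that depend on actions.

A second literature selects equilibria by hysteresis, temporarily changing tax rates or exploration rates in games without memory (Wolpert et al. 2012, Leonardos and Piliouras 2022). Those instruments move the equilibria of the smoothed game. Lump sums move none. We know of no earlier result in which action-independent transfers implement a prescribed history-dependent equilibrium.

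Several ingredients have precedents. Sun et al. (2022) note that positive reward shifts make value-based learners conservative and negative shifts make them explore. Arslan and Yüksel (2017) keep policies fixed while agents learn, which they achieve by redesigning the algorithms. Section 7 uses the equivalence between initial Q-values and potential-based reward shaping (Ng et al. 1999, Wiewiora 2003). Generating new directions of motion from cycles of large controls is a standard method of geometric control theory (Jurdjevic 1997).

## 3. Model Setup

There are $n\ge2$ sellers. Seller $i$ chooses an action, such as a price, from $A_i=\{1,\dots,m_i\}$, where $m_i\ge2$. Let $S=\prod_iA_i$ and $N=|S|$. From seller $i$'s point of view we write a profile as $(a,z)$, where $z$ lists the rivals' actions. Profit lies in $[0,1]$ and is drawn from a distribution that depends only on the current profile, with mean $u_i(a,z)$. The state $s\in S$ is the previous period's profile.

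### 3.1. Platform Intervention

A *schedule* consists of deterministic, bounded, piecewise Lipschitz functions $c_i(t)$, one for each seller. Periods have length $\Delta$. In period $k$, seller $i$ receives $c_i(k\Delta)$ in addition to its profit, and a negative amount is a fee. A schedule adds the same constant to a seller's discounted payoff under every strategy profile.

### 3.2. Learning Algorithms

Seller $i$ keeps a table $Q_i(s,a)$, and we write $V_i(s)=\max_aQ_i(s,a)$. After playing $a$ in state $s$, earning profit $r_i$, and observing the new state $s'$, it updates one entry:
$$Q_i(s,a)\leftarrow Q_i(s,a)+\alpha_i\Delta\,\big[r_i+c_i+\gamma_iV_i(s')-Q_i(s,a)\big].\tag{1}$$
Here $\alpha_i>0$ is the learning rate and $\gamma_i\in[0,1)$ is the discount factor.

For a vector $q$ of action values, the *lead* of $a$ is $q(a)-\max_{b\ne a}q(b)$, and the *spread* is $\max q-\min q$. Fix $\epsilon_i\in(0,1/m_i)$. Let $\sigma_i^a$ be the mixed action that puts probability $\epsilon_i$ on each $b\ne a$ and $p_i=1-(m_i-1)\epsilon_i$ on $a$.

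Sellers randomize independently. In state $s$, seller $i$ applies a choice rule to $q=Q_i(s,\cdot)$ and obtains probabilities $\pi_i(\cdot|s)$. For some $\kappa\in(0,1]$ and $w>0$, every rule satisfies the following conditions.

- **(C1)** It is Lipschitz, is unchanged when a constant is added to $q$, and gives every action probability at least $\epsilon_i$.
- **(C2)** Equal values receive equal probabilities. If $a$ maximizes $q$, then $\pi_i(a)-\pi_i(b)\ge\kappa\min\{1,q(a)-q(b)\}$ for all $b$.
- **(C3)** If $a$ has lead at least $w$, then $\pi_i=\sigma_i^a$. We then say that the state is *locked* at $a$.

An example is $\pi_i(a)=\epsilon_i+(2\tau q(a)-\lambda)^+$, where $\lambda$ makes the probabilities sum to one. With two actions, this is the rule of Xie et al. (2026). The saturation gap $w$ tends to zero as $\tau$ grows.

### 3.3. Fluid Approximation

Given the tables, the state follows the transition matrix $P(s,s')=\prod_i\pi_i(s_i'|s)$. Its entries are at least $\underline\epsilon=\prod_i\epsilon_i$. Its stationary distribution $\nu$ is therefore unique, at least $\underline\epsilon$ in every state, and Lipschitz in $Q$. The fluid dynamics are
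$$\dot Q_i(s,a)=\alpha_i\nu(s)\pi_i(a|s)\Big[c_i(t)+\sum_z\pi_{-i}(z|s)\big(u_i(a,z)+\gamma_iV_i(a,z)\big)-Q_i(s,a)\Big].\tag{2}$$
The right-hand side is locally Lipschitz in $Q$ and grows at most linearly. Solutions exist for all time and depend continuously on the initial tables.

### 3.4. Competitive and Collusive Equilibria

A *Markov profile* $f$ consists of maps $f_i:S\to A_i$. Let $\sigma^f_{-i}(\cdot|s)=\bigotimes_{j\ne i}\sigma_j^{f_j(s)}$, and define $Q^f$ by
$$Q_i^f(s,a)=\sum_z\sigma^f_{-i}(z|s)\Big[u_i(a,z)+\gamma_iQ_i^f\big((a,z),f_i(a,z)\big)\Big].$$
The *margin* $\Gamma(f)$ is the smallest lead of $f_i(s)$ in $Q_i^f(s,\cdot)$, over all $i$ and $s$. We call $f$ a *strict Markov equilibrium* if $\Gamma(f)>0$. Each $f_i$ is then the unique optimal policy against rivals who follow $f$ with exploration.

**Example 1** Let $a^0$ be a strict Nash equilibrium of the stage game. When exploration is small, playing $a^0$ in every state is a strict Markov equilibrium. This is the competitive outcome.

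Now let $a^H$ differ from $a^0$ in every coordinate and give every seller a higher profit. Consider the profile that plays $a^H$ after $a^H$ or $a^0$, and plays $a^0$ otherwise. Without exploration, any deviation costs one additional period at $a^0$. This collusive profile is therefore a strict Markov equilibrium for small exploration whenever
$$\max_{b\ne a_i^H}u_i(b,a^H_{-i})-u_i(a^H)<\gamma_i\big[u_i(a^H)-u_i(a^0)\big]\quad\text{for all }i.$$
In the Prisoner's Dilemma it is win-stay, lose-shift.

## 4. Roadmap of Analysis and Main Results

**Assumption 1** *For every seller, $\gamma_i>0$ and $\epsilon_i\le(1-\gamma_i)^2/(8N)$.*

**Assumption 2** *Whenever each rival $j$ plays either uniformly or according to some $\sigma_j^{b}$, the actions of seller $i$ have distinct expected profits.*

Assumption 2 excludes finitely many hyperplanes of payoffs, and every Prisoner's Dilemma satisfies it. Both assumptions are maintained through Section 7.

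**Theorem 1 (Equilibrium selection by timing)** *Suppose Assumptions 1 and 2 hold. Let $f$ be a Markov profile with $\Gamma(f)>w$, and let $\mathcal K$ be a bounded set of initial tables. There is a schedule that vanishes after a finite time $T$ and satisfies*
$$\int_0^Tc_i(t)\,dt=0\quad\text{for every }i,$$
*under which every solution of (2) starting in $\mathcal K$ converges to $Q^f$. For all $t\ge T$, every seller $i$ plays exactly $\sigma_i^{f_i(s)}$ in every state $s$.*

In Example 1, once $w$ is below both margins, one schedule leads from all of $\mathcal K$ to competition and another leads to collusion supported by punishments. Section 8 shows that only strict Markov equilibria can persist as pure profiles after an intervention ends. Apart from margins in $(0,w]$, the theorem thus identifies exactly the pure profiles that a temporary intervention can make permanent.

**Corollary 1 (The discrete algorithm)** *Apply the schedule of Theorem 1 to the algorithms (1), and fix $T'>T$. Consider the event that every seller $i$ is locked at $f_i$ in all states, in every period with $k\Delta\in[T,T']$. Its probability tends to one as $\Delta\to0$, uniformly over initial states and tables in $\mathcal K$.*

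Section 5 removes the platform's uncertainty about the initial tables and shows how to withdraw transfers without disturbing play. Section 6 shows that the platform can assign arbitrary relative values to market states. Section 7 uses those values to write a strategy into the tables, one state at a time.

The following notion links the steps. We say that $\mathcal K$ can be *steered* to $Q'$, written $\mathcal K\rightsquigarrow Q'$, if for every $\delta>0$ there are a schedule, a time $T$, and constants $k_i$ such that every solution from $\mathcal K$ satisfies
$$\|Q_i(T)-Q_i'-k_i\|_\infty\le\delta\quad\text{for all }i.$$
Adding $k_i$ to all entries of $Q_i$ and $(1-\gamma_i)k_i$ to $c_i$ maps solutions to solutions. Together with continuous dependence on initial conditions, this makes steering transitive. The set of tables to which $\mathcal K$ can be steered is also closed.

## 5. Holding and Settling a Strategy Profile

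Pay $c_i=x_i/(\alpha_ih)$ for a time $h$, and let $h\to0$. The resulting map converges to the time-one map of
$$\dot Q_i(s,a)=x_i\,\nu(s)\pi_i(a|s).\tag{3}$$
We call this map the *impulse* $x$. Every table can be steered to its image under any impulse.

**Lemma 1 (Impulses)** *An impulse changes only the tables of sellers with $x_i\ne0$. It preserves the order of the values in each state, changes no difference between them by more than $|x_i|$, and is undone by $-x$. For $\delta\in(0,1)$, a positive impulse of size $O(1+\ell+\log(1/\delta))$ raises a lead from $\delta$ to at least $\ell$. A negative impulse of the same order lowers a spread from $\ell$ to at most $\delta$.*

Subsidies thus lock in the preferred action. Fees make play nearly uniform while preserving the underlying ranking. Growing transfers maintain either pattern of play over time.

**Lemma 2 (Holding and learning)** *Fix a seller $i$, a bounded set of initial tables, and $\delta\in(0,1)$. There are $C,\rho>0$ such that the following hold, whatever the rivals are paid.*

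*(a) Under $c_i=Ce^{\rho t}$, a state in which $a$ initially leads by at least $\delta$ is locked at $a$ for all $t\ge\delta$.*

*(b) Under $c_i=-Ce^{\rho t}$, all spreads of seller $i$ are at most $\delta$ for $t\ge\delta$.*

*(c) Suppose $c_i=0$ and the rivals' joint policy stays within $\delta$, in $\ell^1$ and in each state, of a fixed Markov policy. Let $Q_i^*$ be the optimal table against that policy. Then $\limsup_t\|Q_i-Q_i^*\|_\infty\le\delta/(1-\gamma_i)^2$, uniformly over the initial tables.*

A subsidy cannot grow forever, and slowing it may unlock the policy it supports. The next result shows that it can be wound down safely.

**Proposition 1 (Settling)** *Let $f$ be any Markov profile. Let $\mathcal K$ be a bounded set of tables in which every $f_i(s)$ leads by at least a fixed positive amount. Then $\mathcal K$ can be steered to a single table. If $\Gamma(f)>w$, then $\mathcal K\rightsquigarrow Q^f$.*

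**Proposition 2 (Forgetting the initial tables)** *Every bounded set of tables can be steered to a single table.*

From here on, the platform can predict the tables to any accuracy without observing the market.

## 6. Rewriting Continuation Values

Call the tables *flat* if $Q_i(s,a)=M_i(s)$ for all $i,s,a$. Play is then uniform, and $M_i$ records seller $i$'s valuation of the states. For a function $M$ on $S$, let $\overline M(a)$ be the average of $M(a,z)$ over $z$, and let $\widetilde M(a,z)=M(a,z)-\overline M(a)$. At a flat table, define the *score*
$$\psi_i(a)=\overline u_i(a)+\gamma_i\overline M_i(a).$$
After a time $\delta$ without transfers, (2) gives, in every state,
$$Q_i(s,a)-Q_i(s,b)=\frac{\alpha_i\delta}{Nm_i}\big[\psi_i(a)-\psi_i(b)\big]+O(\delta^2).\tag{4}$$
The scores therefore determine which action a subsidy will lock in.

One quantity is unaffected by impulses. Define
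$$I_i(b)=\sum_sQ_i(s,b)-\sum_{s:\,s_i=b}\ \sum_aQ_i(s,a).$$
At a flat table,
$$I_i(b)=\sum_sM_i(s)-N\overline M_i(b).\tag{5}$$

**Lemma 3 (A conservation law)** *Impulses and constant shifts leave every $I_i$ unchanged. Every table can be steered to a flat table with the same values of $I_1,\dots,I_n$.*

Impulses alone therefore cannot change relative scores. Inserting a short delay between a large subsidy and its repayment does change them.

**Lemma 4 (A subsidy–fee cycle)** *Let $M$ be flat, and suppose that each score $\psi_j$ has a unique maximizer $a_j$. Fix a seller $i$ and numbers $x\in\mathbb R$ and $y\ge0$. Then $M$ can be steered to the flat table in which only $M_i$ changes, as follows.*

*(a) Up to a common constant, $\overline M_i(a_i)$ falls by $y$ and the other entries of $\overline M_i$ are unchanged.*

*(b) $\widetilde M_i$ increases by*
$$x\,\sigma_i^{a_i}\otimes\Big(\bigotimes_{j\ne i}\sigma_j^{a_j}-\mathrm{unif}\Big)+y\,D_i(a_1,\dots,a_n),$$
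*where the table $D_i(a_1,\dots,a_n)$ does not otherwise depend on $M$, $x$, or $y$.*

Part (a) lets the platform demote a seller's preferred action, even a strictly dominant one. Repeated demotions bring each profile to the top in turn. Part (b) then supplies a direction of motion for each profile.

**Proposition 3 (Arbitrary continuation values)** *Every table can be steered to every flat table.*

## 7. From Continuation Values to Strategies

Start from the flat table $\Lambda R$, where $\Lambda$ is large, and write $Q_i(s,a)=\Lambda R_i(s)+X_i(s,a)$. Pay $\Lambda c_i(\Lambda t)$ and measure time in units of $1/\Lambda$. Up to an error $O((1+\|X\|_\infty)/\Lambda)$, system (2) becomes
$$\dot X_i(s,a)=\alpha_i\nu(s)\pi_i(a|s)\Big[c_i+\gamma_i\sum_z\pi_{-i}(z|s)R_i(a,z)-R_i(s)\Big],\qquad X(0)=0.\tag{6}$$
The policies and $\nu$ are now computed from $X$.

Profits have disappeared from (6). The term $-R_i(s)$ makes one lump sum act as a subsidy in some states and as a fee in others. The platform can therefore erase the ranking in one state while protecting the states it has already treated. The continuation term then writes a new ranking into the erased state.

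**Proposition 4 (Installing strategies)** *For every Markov profile $f$, there are a flat table and a schedule after which $f_i(s)$ is the unique maximizer of $Q_i(s,\cdot)$ for all $i<n$ and all $s$.*

Seller $n$ serves as a tool in this step. If $f$ is a strict equilibrium, that seller afterwards learns $f_n$ by itself while the others are held.

## 8. Speed, Memory, and Patience

The results of this section do not require Assumptions 1 and 2. Let $\beta_i=\alpha_i(1-\gamma_i)\epsilon_i\underline\epsilon$.

**Proposition 5 (Persistence and gradual intervention)**

*(a) Suppose that from some time on there are no transfers and every seller plays $\sigma_i^{f_i(s)}$ in every state. Then $\Gamma(f)>0$.*

*(b) Let $\Gamma(f)>w$ and $Q(0)=Q^f$. Suppose each $c_i$ is Lipschitz, with $c_i(0)=0$ and*
$$\sup_t|\dot c_i(t)|<\tfrac12(1-\gamma_i)\beta_i\big(\Gamma(f)-w\big).$$
*Then all sellers remain locked at $f$ forever.*

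Part (b) places no restriction on the level of the transfers. For this instrument, a platform that moves slowly enough preserves collusion however far it moves.

**Proposition 6 (No reversal without memory and patience)** *Suppose that $a$ strictly dominates $b$ for seller $i$, and that either $\gamma_i=0$ or the algorithms have a single state. If $Q_i(s,a)\ge Q_i(s,b)$ initially, then $Q_i(s,a)>Q_i(s,b)$ at all later times, under every schedule.*

In a memoryless Prisoner's Dilemma, a seller that prefers defection thus never cooperates with probability above one half. Memory and patience, which allow algorithms to sustain punishments, also allow the platform to reverse this preference.

## 9. Conclusion

Under our assumptions, the timing of price-independent transfers is enough to select any sufficiently strict Markov equilibrium of memory-one Q-learners. A platform can use this ability to restore competition. It can equally use it to organize collusion without recommending or rewarding any price.

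Three questions remain open. The first is how large the transfers must be, since our construction uses several widely separated scales. The second is whether the theorem extends to longer memory and to the discontinuous ε-greedy rule. The third is how much a platform can achieve without knowing the payoffs and learning parameters.

## References

Arslan, G., S. Yüksel. 2017. Decentralized Q-learning for stochastic teams and games. *IEEE Transactions on Automatic Control* **62**(4) 1545–1558.

Banchio, M., G. Mantegazza. 2022. Artificial intelligence and spontaneous collusion. arXiv:2202.05946.

Calvano, E., G. Calzolari, V. Denicolò, S. Pastorello. 2020. Artificial intelligence, algorithmic pricing, and collusion. *American Economic Review* **110**(10) 3267–3297.

Johnson, J. P., A. Rhodes, M. Wildenbeest. 2023. Platform design when sellers use pricing algorithms. *Econometrica* **91**(5) 1841–1879.

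Jurdjevic, V. 1997. *Geometric Control Theory*. Cambridge University Press.

Leonardos, S., G. Piliouras. 2022. Exploration–exploitation in multi-agent learning: Catastrophe theory meets game theory. *Artificial Intelligence* **304** 103653.

Meylahn, J. M., M. Schäfer. 2026. Equilibrium stability as a driver of cooperation among Q-learners. arXiv:2607.13607.

Monderer, D., M. Tennenholtz. 2004. k-Implementation. *Journal of Artificial Intelligence Research* **21** 37–62.

Ng, A. Y., D. Harada, S. Russell. 1999. Policy invariance under reward transformations: Theory and application to reward shaping. *Proceedings of ICML*.

Nisan, N., E. Zerah. 2026. Domination-avoiding learning agents cannot collude. arXiv:2606.01275.

Sivachandran, K., R. Paleja. 2026. Mitigating retaliatory algorithmic collusion in repeated games. arXiv:2609.20548.

Sun, H., et al. 2022. Optimistic curiosity exploration and conservative exploitation with linear reward shaping. arXiv:2209.07288.

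Wiewiora, E. 2003. Potential-based shaping and Q-value initialization are equivalent. *Journal of Artificial Intelligence Research* **19** 205–208.

Wolpert, D. H., M. Harré, E. Olbrich, N. Bertschinger, J. Jost. 2012. Hysteresis effects of changing the parameters of noncooperative games. *Physical Review E* **85** 036102.

Xie, T., R. Caldentey, M. Haugh. 2026. Speed of intervention in algorithmic markets: Controlling collusion and stability. Working paper.

Zhang, B. H., et al. 2024. Steering no-regret learners to a desired equilibrium. *Proceedings of EC*. arXiv:2306.05221.

Zhang, X., Y. Ma, A. Singla, X. Zhu. 2020. Adaptive reward-poisoning attacks against reinforcement learning. *Proceedings of ICML*.

## Appendix A: Proofs

We omit the seller index when it is fixed. Norms $\|\cdot\|$ are sup norms, and derivatives of maxima are upper right derivatives. The *bracket* is the expression in square brackets in (2) or (6). Conditions (C1) and (C2) give a constant $L$ such that
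$$|\pi(a)-\pi(b)|\le L\,|q(a)-q(b)|.\tag{7}$$
Since $m\le N/2$, Assumption 1 gives $m\epsilon\le(1-\gamma)/16$.

**Proof of Lemma 1.** Let $D=Q(s,a)-Q(s,b)$. Per unit of impulse, $D$ changes at rate $\nu(s)[\pi(a|s)-\pi(b|s)]$. This is at most $\min\{1,L|D|\}$ in absolute value, so $D$ keeps its sign and changes by at most $|x_i|$.

If $a$ is a maximizer, the rate is at least $\underline\epsilon\kappa\min\{1,D\}$. Integrating forward gives the bound for leads, and integrating backward gives the bound for spreads. The remaining claims follow directly from (3). ■

**Proof of Lemma 2.** Let $|c|=Ce^{\rho t}$ with $C\ge1$. The derivative of $\|Q\|$ is at most $\alpha(1+|c|)$, so
$$\|Q(t)\|\le\|Q(0)\|+2\alpha|c(t)|/\rho.$$
Each bracket differs from $c$ by at most $1+2\|Q\|$. For large $C$ and $\rho$, this is at most $\kappa\delta|c|/2$ at all times.

Suppose $a$ is a maximizer and $D=Q(s,a)-Q(s,b)\ge\delta$. By (C2), $\dot D$ has the sign of $c$ and has magnitude at least $\alpha\underline\epsilon\kappa\delta C/2$. Increasing $C$ proves (a) and (b).

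For (c), let $e=\|Q-Q^*\|$. The Bellman residual of $Q^*$ under the rivals' actual policy is at most $\delta/(1-\gamma)$. Evaluating (2) at an entry that attains $e$ gives
$$\dot e\le-\beta\big[e-\delta/(1-\gamma)^2\big]$$
whenever the right-hand side is negative. ■

**Proof of Proposition 1.** *Step 1: the locked dynamics.* While all sellers are locked at $f$, the distribution $\nu$ is constant and the sellers' equations decouple. Let $P_a(s,\cdot)$ be the distribution of the next state when the seller plays $a$. Define
$$(GZ)(s,a)=\alpha\nu(s)\sigma^{f(s)}(a)\Big[Z(s,a)-\gamma\sum_{s'}P_a(s,s')Z(s',f(s'))\Big].$$
Then (2) reads
$$\dot Q=-G\Big(Q-Q^f-\frac{c}{1-\gamma}\Big).\tag{8}$$
Suppose $\dot Y=-(G+\rho(t))(Y-Y^*(t))$ with $\rho(t)\ge0$. Evaluating at an entry where $|Y-Y^*|$ is largest gives
$$\|Y(t)-Y^*(t)\|\le e^{-\beta t}\|Y(0)-Y^*(0)\|+\beta^{-1}\sup\|\dot Y^*\|.\tag{9}$$

*Step 2: preferred actions lag less.* For $\rho\ge0$, let $Z_\rho=(G+\rho)^{-1}\mathbf 1$ and $\xi(s)=Z_\rho(s,f(s))$. The inverse exists by diagonal dominance. Examining the smallest and largest entries shows that $Z_\rho\ge0$ and $\rho Z_\rho\le1$. We claim that
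$$Z_\rho(s,b)>\xi(s)\quad\text{for all }b\ne f(s).\tag{10}$$
Fix $s$ and put $r=\rho/(\alpha\nu(s))$. Since $\xi\ge0$, we have $\alpha\nu(s)Z_\rho(s,b)\ge1/(r+\epsilon)$. It suffices to show that $\alpha\nu(s)\xi(s)<1/(r+\epsilon)$.

Suppose first that $r\le(1-\gamma)/(2N)$. In every state $s'$,
$$\xi(s')\le\frac1{\alpha p\nu(s')}+\gamma\sum_{s''}P_{f(s')}(s',s'')\xi(s''),$$
and $pP_{f(s')}(s',\cdot)\le P(s',\cdot)$. Multiply by $\nu(s')$, sum over $s'$, and use $\nu P=\nu$. This gives
$$\alpha\nu(s)\xi(s)\le\alpha\sum_{s'}\nu(s')\xi(s')\le\frac N{p-\gamma}.$$
The claim follows because $N(r+\epsilon)\le\frac58(1-\gamma)<p-\gamma$.

Suppose instead that $r>(1-\gamma)/(2N)$. Using $\xi\le1/\rho$ in the continuation term gives
$$\alpha\nu(s)\xi(s)\le\frac{r+p\gamma}{r(r+p)}.$$
This is below $1/(r+\epsilon)$ exactly when $\epsilon(r+p\gamma)<rp(1-\gamma)$. That inequality holds because
$$\epsilon(1+1/r)\le\frac{3N\epsilon}{1-\gamma}\le\tfrac38(1-\gamma)<p(1-\gamma).$$

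*Step 3: winding down.* By (10), there is $v_*\ge0$ such that every $f(s)$ leads by more than $w$ in $Q^f-vZ_0$ for all $v\ge v_*$. If $\Gamma(f)>w$, take $v_*=0$.

Lock all sellers using Lemma 2(a), and let $\bar\rho$ be the growth rate used. Define $v=\dot c/(1-\gamma)$ and $\rho=\dot v/v$, and write
$$Q=Q^f+\frac c{1-\gamma}-vZ.$$
Equation (8) becomes $\dot Z=-(G+\rho)(Z-Z_\rho)$. Let $\mu>0$ be the smallest gap in (10) over all $s$, $b$, and $\rho\in[0,\bar\rho]$.

Keep $\rho=\bar\rho$ until $\|Z-Z_{\bar\rho}\|\le\mu/8$, $v\ge v_*$, and $v\mu/2>w+2\|Q^f\|$. Then lower $\rho$ to zero so slowly that (9) keeps $\|Z-Z_\rho\|\le\mu/4$. Since $v$ does not decrease, all leads stay above $w$.

Now put $Y=Q^f+c/(1-\gamma)-Q$, which satisfies $\dot Y=-G(Y-vZ_0)$. Hold $v$ fixed until $Y$ is close to $vZ_0$, lower $v$ slowly to $v_*$, and hold it there. By (9), all leads stay above $w$, so (8) remains valid. Moreover,
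$$Q-\frac c{1-\gamma}\longrightarrow Q^f-v_*Z_0.$$
Every estimate is uniform over $\mathcal K$. ■

**Proof of Proposition 2.** Run stages $i=1,\dots,n$. In stage $i$, use Lemma 2(a) to hold each seller $j<i$ at a constant action $a_j$. Use Lemma 2(b) to hold each $j>i$ close to uniform play, and set $c_i=0$.

Against the corresponding state-independent policy, seller $i$'s optimal table equals its expected stage profit plus a constant. By Assumption 2, this has a unique maximizer $a_i$. Take $\delta$ small and the stage long. By Lemma 2(c), $a_i$ then leads by a fixed positive amount in every state, for every initial table.

The possible tables form a bounded set at the end of each stage, so the construction can continue. After stage $n$, apply Proposition 1 to the constant profile $(a_1,\dots,a_n)$. ■

**Proof of Lemma 3.** Along (3),
$$\dot I_i(b)=x_i\Big[\sum_s\nu(s)\pi_i(b|s)-\sum_{s:\,s_i=b}\nu(s)\Big]=0,$$
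because $\nu$ is stationary. Both sums defining $I_i(b)$ have $N$ terms, so constant shifts cancel.

Give every seller the impulse $-x$ and let $x\to\infty$. By Lemma 1, all spreads decay exponentially in $x$. Hence $\nu(s)\pi_i(a|s)-1/(Nm_i)$ also decays exponentially. The tables $Q_i+x/(Nm_i)$ therefore converge, and the limit is flat. ■

**Proof of Lemma 4.** Write $\sigma=\sigma_i^{a_i}$ and $\chi=\bigotimes_{j\ne i}\sigma_j^{a_j}$. When all sellers are locked at the constant profile $(a_1,\dots,a_n)$, we have $\nu=\sigma\otimes\chi$. An impulse to seller $i$ then translates its table along
$$\phi((e,z),b)=\sigma(e)\chi(z)\sigma(b).$$
Let $G$ be the matrix in (8) for this profile. Fix $x'\in\mathbb R$, $y'\ge0$, and a small $\delta>0$. Perform the following operations.

1. Wait for a time $\delta$. By (4), all spreads are $O(\delta)$, and each $a_j$ has a lead of exact order $\delta$ in every state.
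2. Give seller $i$ an impulse of size $O(\log(1/\delta))$ that raises all its leads above $w+1+|x'|+2y'\|G\phi\|$.
3. Give the rivals an impulse that raises all their leads above $w+1$.
4. Give seller $i$ the impulse $\Lambda$, wait for a time $y'/\Lambda$, and give it the impulse $x'-\Lambda$. Let $\Lambda\to\infty$.
5. Reverse the impulse of operation 3.
6. Give seller $i$ a negative impulse of size $O(\log(1/\delta))$ that lowers its spreads to at most $\delta$.

For large $\Lambda$, every seller stays locked throughout operation 4. During the wait, (8) gives $\dot Q_i=-\Lambda G\phi+O(1)$, and the rivals' tables move by $O(1/\Lambda)$. In the limit, operation 4 adds $x'\phi-y'G\phi$ to $Q_i$ and changes nothing else.

Seller $i$'s policy is the same in operations 3 and 5. The rivals therefore return exactly to their tables after operation 1, which are within $O(\delta)$ of their initial tables.

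We first compute the change in $I_i$. Impulses contribute nothing, and operation 1 contributes $O(\delta)$. With $|\cdot|$ denoting the Euclidean norm,
$$J(e,b):=\sum_z(-G\phi)((e,z),b)=\alpha|\chi|^2\big[\gamma p\,\sigma(e)\sigma(b)^2-\sigma(e)^2\sigma(b)^2\big].$$
Operation 4 thus changes $I_i(b)$ by
$$y'\sum_e\big[J(e,b)-J(b,e)\big]=y'\alpha\gamma p\,|\chi|^2\,\sigma(b)\big[\sigma(b)-|\sigma|^2\big].$$
We have $\gamma>0$ and $\epsilon<|\sigma|^2<p$. The coefficient of $y'$ is therefore positive for $b=a_i$ and takes one common negative value for all other $b$. Choose $y'$, proportional to $y$, so that $I_i(a_i)$ rises by $Ny$ relative to the other entries.

Next let $W(s)=m^{-1}\sum_bQ_i(s,b)$. Per unit of impulse, $W$ changes by $\nu/m$. In operations 2 and 6, the rivals' policies are within $O(\delta)$ of uniform, so $\widetilde\nu=O(\delta)$. These operations change $\widetilde W$ by $O(\delta\log(1/\delta))$. Operation 4 changes it by $(x'/m)\,\sigma\otimes(\chi-\mathrm{unif})$ plus $y'$ times a table determined by $G\phi$. Set $x'=mx$.

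At the end, all spreads are $O(\delta)$. By (5), such a table is determined by $I_i$ and $\widetilde W$, up to a constant shift and an error $O(\delta)$. Letting $\delta\to0$ proves the lemma. ■

**Proof of Proposition 3.** *Step 1: distinct scores.* By Lemma 3, we may start from a flat table $M$. There, without transfers,
$$\dot Q(s,b)=\frac{\alpha}{Nm}\big[\psi(b)-M(s)\big].$$
It follows that $\dot I(b)$ equals $(\alpha/m)[\psi(b)+\overline M(b)]$ plus a term independent of $b$. Wait for a time $\delta$ and apply Lemma 3 again. By (5), the new scores are, up to a constant,
$$\psi(b)-\frac{\alpha\gamma\delta}{Nm}\big[\psi(b)+\overline M(b)\big]+O(\delta^2).$$
If $\psi(b)=\psi(b')$ for some $b\ne b'$, Assumption 2 implies $\overline M(b)\ne\overline M(b')$, so the tie is broken. For small $\delta$, each seller's scores are distinct.

*Step 2: a plan of demotions.* By closedness, it suffices to reach targets $M^*$ at which each seller's scores are distinct. By Lemma 4(a), we can move a seller's top action to the bottom of its ranking without affecting the other sellers. Plan finitely many such demotions so that every profile in $S$ is the profile of top actions at some point.

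Extend the plan as follows, one seller at a time. Demote each action once, in its current order of rank, to the level $\overline{M^*_i}(b)-B$. For large $B$, the top action is always one that has not yet been demoted in this pass. Top actions are unique throughout. At the end, each $\overline M_i$ equals $\overline{M_i^*}$ up to a constant.

*Step 3: the remaining components.* The plan changes each $\widetilde M_i$ by a fixed sum of terms $yD_i$. Cycles with $y=0$ do not affect relative scores, so we may insert them anywhere without altering the plan or this sum.

The vectors $\sigma_j^b$, $b\in A_j$, form a basis of $\mathbb R^{A_j}$, and each has total mass one. As the top profile ranges over $S$, the coefficients of $x$ in Lemma 4(b) therefore span all functions on $S$ whose averages over $z$ vanish. Choose the inserted cycles so that each final $\widetilde M_i$ equals $\widetilde{M_i^*}$. ■

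**Proof of Proposition 4.** It suffices to obtain the conclusion for $X$ in (6), using a schedule and finitely many impulses. The conclusion consists of strict inequalities. It therefore survives replacing the impulses by short payments and then taking $\Lambda$ large.

*Step 1: the values $R$.* For a seller $i<n$, define two modes of rival play. In *mode 0*, each seller $j<i$ is locked at $f_j$ and each $j>i$ plays uniformly. *Mode 1* is the same, except that seller $n$ is locked at action 1. Set
$$R_n(s)=\mathbf 1\{s_n=1\},\qquad R_i(a,z)=h_i(z)+\zeta_ia-a^2\Big(\mathbf 1\{z_n=1\}-\frac1{m_n}\Big)\quad(i<n),$$
where $h_i$ and $\zeta_i>0$ are chosen below.

Let $\chi(z|s)$ be the rivals' policy in mode 0. Seller $i$'s bracket in that mode is $c+E(s)+\zeta(\gamma a-s_i)$, where
$$E(s)=\gamma\sum_z\chi(z|s)h(z)-h(s_{-i})+s_i^2\Big(\mathbf 1\{s_n=1\}-\frac1{m_n}\Big).$$
Let $\theta=p_n-1/m_n>0$. The part of the bracket that depends on $a$ is
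$$\gamma\zeta a\ \text{ in mode 0},\qquad\gamma(\zeta a-\theta a^2)\ \text{ in mode 1}.\tag{11}$$

For $s\ne s'$, the difference $E(s)-E(s')$ is affine in $h$ and is not identically zero. Indeed, if $s_{-i}\ne s'_{-i}$, its linear part is nonzero, because $\gamma\|\chi(\cdot|s)-\chi(\cdot|s')\|_1<2$. If $s_{-i}=s'_{-i}$, it is nonzero at $h=0$. We can therefore choose $h$ and list the states so that
$$E(s^1)>\dots>E(s^N).$$
Let $\eta$ be the smallest gap in this list. Choose $0<\zeta<\theta$ with $\zeta m_i\le\kappa\eta/20$.

*Step 2: the modes can be maintained.* Every bracket of a seller $j$ in (6) is within $B=2\max_k\|R_k\|$ of $c_j$. A constant subsidy $3B$ keeps a locked seller locked, since $2Bp_j>4B\epsilon_j$. For $\delta\in(0,1)$, a negative impulse lowers a seller's spreads to at most $\delta$. By (C2), a constant fee $2B/(\kappa\delta)$ keeps them there.

Seller $n$'s bracket for action 1 always exceeds its bracket for any other action $b$ by $\gamma_n$. By (7), the difference $D=X_n(s,1)-X_n(s,b)$ satisfies
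$$\dot D\ge\alpha_n\underline\epsilon\,\epsilon_n\gamma_n-C|D|,$$
where $C$ depends on the schedule. Impulses preserve the sign of $D$. Hence action 1 is seller $n$'s unique maximizer at all positive times, and an impulse can always lock it.

Once the sellers $j<i$ are locked at their strategies, either mode can thus be imposed and maintained to any accuracy. The impulses that impose it leave $X_i$ unchanged.

*Step 3: erasing one state.* Treat the sellers in the order $1,\dots,n-1$, and each seller's states in the order listed in Step 1. Suppose seller $i$ is locked at $f_i$ in $s^1,\dots,s^{l-1}$. Set $c_i=-E(s^l)-\eta/2$. Maintain mode 0 accurately enough that every bracket in every state $s$ is within $\kappa\eta/10$ of $c_i+E(s)$.

In the earlier states, $c_i+E(s)\ge\eta/2$. Their leads grow at rate at least $\alpha\underline\epsilon(\eta/4-\eta/10)$. In $s^l$, we have $c_i+E(s^l)=-\eta/2$, so by (C2) the spread decreases whenever it is at least one.

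Running this phase for long enough makes the earlier leads arbitrarily large. The spread at $s^l$ has a bound independent of the duration. For any $\delta>0$, Lemma 1 then gives a negative impulse that lowers the spread at $s^l$ to at most $\delta^2$ and leaves the earlier leads above $w+1$.

*Step 4: writing one state.* Let $a^*=f_i(s^l)$, $\mu_0=2\theta a^*/\zeta-1>0$, and $\mu_1=1$. Set $c_i=0$. For $k=0$ and then $k=1$, maintain mode $k$ to accuracy $\delta^2$ for a time $\mu_k\delta/\nu(s^l)$, where $\nu$ is evaluated at the start of that phase.

Within each phase, $X_i$ and $\nu$ change by $O(\delta)$, and $\pi_i(a|s^l)=1/m_i+O(\delta)$. The constants do not depend on the duration of Step 3, because seller $i$'s brackets are bounded and the choice rules are Lipschitz. By (11), at the end,
$$X_i(s^l,a^*)-X_i(s^l,b)=\frac{\alpha_i\gamma_i\theta\delta}{m_i}(a^*-b)^2+O(\delta^2).$$
For small $\delta$, action $a^*$ is the unique maximizer at $s^l$, and the earlier states remain locked. A positive impulse locks $s^l$ as well. This completes the induction. ■

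**Proof of Theorem 1.** By Propositions 2 and 3, $\mathcal K$ can be steered to the flat table of Proposition 4. From that table, install $f_1,\dots,f_{n-1}$, hold these sellers by Lemma 2(a), and set $c_n=0$.

Since $\Gamma(f)>0$, the optimal table against these rivals is $Q_n^f$. By Lemma 2(c), $f_n(s)$ eventually has a positive lead in every state. Proposition 1 and transitivity now give $\mathcal K\rightsquigarrow Q^f$.

Let $\delta=(\Gamma(f)-w)/8$. Choose a schedule that brings every solution from $\mathcal K$ within $\delta$ of $(Q_i^f+k_i)_i$. Then set $c_i=(1-\gamma_i)k_i$ and move it to zero at speed at most $(1-\gamma_i)\beta_i\delta$. Follow this with a triangular excursion that obeys the same speed limit, choosing its signed area so that the total integral of $c_i$ is zero.

By (8) and (9), $Q_i$ stays within $2\delta$ of $Q_i^f+c_i/(1-\gamma_i)$. All leads therefore remain at least $(\Gamma(f)+w)/2>w$. Once the transfers have ended, (9) gives $Q\to Q^f$. ■

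**Proof of Corollary 1.** On $[0,T']$, the tables in (1) have a deterministic bound independent of small $\Delta$. Divide time into blocks of $\ell=\lceil\Delta^{-1/3}\rceil$ periods. Within a block, the tables move by $O(\ell\Delta)$. So does the schedule, except in a bounded number of blocks.

By (C1), play in a block can be coupled, with failure probability $O(\ell^2\Delta)$, to the Markov chain generated by the tables at the start of the block. That chain has all transition probabilities at least $\underline\epsilon$, so its correlations decay geometrically. The average update in the block, divided by $\Delta$, therefore differs from the right-hand side of (2) by $O(\ell^{-1/2}+\ell^2\Delta)$ in expected norm.

The exceptional blocks contribute $O(\ell\Delta)$ in total. Grönwall's inequality shows that the largest distance between the discrete and fluid paths on $[0,T']$ tends to zero in expectation, uniformly over the initial conditions. The fluid leads are at least $(\Gamma(f)+w)/2$ on $[T,T']$, and the claim follows. ■

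**Proof of Proposition 5.** By (C2), a seller playing $\sigma_i^a$ has $a$ as its unique maximizer. In (a), equation (8) therefore holds from some time on, and $Q\to Q^f$. By continuity, the choice rule maps $Q_i^f(s,\cdot)$ to $\sigma_i^{f_i(s)}$. Hence $\Gamma(f)>0$.

In (b), as long as all sellers are locked, (9) gives
$$\Big\|Q_i-Q_i^f-\frac{c_i}{1-\gamma_i}\Big\|\le\frac{\sup|\dot c_i|}{(1-\gamma_i)\beta_i}<\frac{\Gamma(f)-w}2.$$
No lead can fall to $w$. ■

**Proof of Proposition 6.** In both cases, the continuation term does not depend on the seller's action. Let $D=Q_i(s,a)-Q_i(s,b)$, and let $\eta>0$ be the smallest profit advantage of $a$ over $b$. The bracket of $a$ exceeds that of $b$ by at least $\eta-D$.

On any finite horizon the brackets are bounded. By (7), $\dot D\ge\alpha_i\underline\epsilon\,\epsilon_i\eta-C|D|$ for some constant $C$. Thus $D(0)\ge0$ implies $D(t)>0$ for all $t>0$. ■
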